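# Comparison-Based Evolutionary Algorithms Can Need (1 − o(1))|S| Evaluations to Overtake Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart proved that many evolutionary algorithms have a higher probability of success than simulated annealing after some number $n_0$ of evaluations, and he asked how $n_0$ compares with the size of the search space $S$. We study this question for $S=\{0,1\}^L$, with annealing that starts uniformly and flips single bits. For every cooling schedule, the worst-case value of $n_0$ for the best comparison-based algorithm is $(1-o(1))|S|$. The lower bound comes from functions, tailored to the schedule, that annealing solves in polynomial time with probability $1-o(1)$, and on which no comparison-based algorithm improves on enumeration by more than a factor $1+o(1)$. For schedules that have polylogarithmically many temperature stages in any polynomial number of steps, we show that order $L/\log\log L$ distinct function values are necessary and sufficient for such examples.

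## 1 Introduction

The subject of this paper is the number of evaluations that an evolutionary algorithm (EA) needs before it is more likely than simulated annealing (SA) to have found the minimum of a function $f:S\to\mathbf R$.

Building on a bound of Ferreira and Žerovnik [6], Hart [7] showed that a broad class of EAs overtakes SA after a finite number $n_0$ of evaluations. He observed that this says little about practice unless $n_0<|S|$, and he left the size of $n_0$ open. It is easy to make $n_0$ large for one poorly chosen algorithm. The limit of Hart's theorem is set by a different question: does *some* EA always overtake SA well before the space could be enumerated?

Earlier lower bounds treat particular algorithms or elitist ones. Jansen and Wegener [9] and Oliveto et al. [11] give functions on which SA at a fixed temperature is much faster than the (1+1) EA, and Doerr et al. [2] prove advantages in the opposite direction. Doerr and Lengler [4] prove exponential lower bounds for all (1+1) elitist algorithms, on functions that remain easy for other comparison-based algorithms. Doerr and Winzen [3] formalize algorithms that see only the ranking of their samples. They give a class whose complexity rises from $O(\log L)$ to $\Theta(L)$ under this restriction. Larger gaps are immediate if the address of the optimum is written into the function values, but SA has no means of decoding it. To our knowledge, no published result separates SA from all comparison-based algorithms.

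We prove a separation that is asymptotically as large as possible. We construct a single ranking of $\{0,1\}^L$ such that, by changing only the gaps between consecutive values, SA can be steered to almost any prescribed point in polynomial time. Placing the optimum at that point forces $n_0\ge(1-o(1))|S|$ in the worst case for every comparison-based algorithm. Enumeration attains $n_0\le|S|$.

We also determine how many distinct values such functions need, for the *coarse* schedules defined below. Our examples then use $O(L/\log\log L)$ values. If a function has $o(L/\log\log L)$ values and SA solves it in polynomial time with probability at least $1/2$, a comparison-based algorithm solves it in $|S|^{o(1)}$ expected evaluations.

Section 2 defines the algorithms, and Section 3 states the earlier results that we use. Section 4 constructs the functions and analyzes SA on them. Section 5 proves the lower and upper bounds for comparison-based algorithms. We close with the limitations of these results.

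## 2 Background

Throughout, $S=\{0,1\}^L$, $|x|$ is the number of ones in $x$, and $\log$ has base two. We write $P_{\mathcal A}(f,n)$ for the probability that one of the first $n$ points evaluated by algorithm $\mathcal A$ minimizes $f$.

### 2.1 Comparison-Based Evolutionary Algorithms

**Definition 1** An algorithm is *comparison-based* if the distribution of each new sample depends only on the earlier samples and their ranking under $f$, including ties.

This is the ranking-based model of [3]. It contains EAs with tournament, truncation or ranking selection, with any population size, any replacement rule based on ranks, and any encoding and operators that do not read function values. Memory and computation are unlimited. The algorithm may know the cooling schedule and the family from which $f$ is drawn.

### 2.2 Simulated Annealing

SA starts at a uniformly random point. A step from $x$ flips a uniformly chosen bit, evaluates the result $x'$, and accepts it with probability $\min\{1,e^{(f(x)-f(x'))/T}\}$. A *schedule* consists of stages $j=1,2,\ldots$, where stage $j$ performs $m_j\ge1$ steps at temperature $T_j$, and $T_1\ge T_2\ge\cdots>0$. The schedule may depend on $L$.

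**Definition 2** A schedule is *coarse* if, for every constant $c$, the first $L^c$ steps meet $(\log L)^{O(1)}$ stages.

Every schedule whose stage lengths grow geometrically at a fixed rate is coarse. Examples are a constant temperature and the staircase form $T_j=T_1/j$, $m_j=2^j$ of logarithmic cooling.

**Definition 3** The *overtaking time* $n_0(\mathcal A,f)$ is the least $n_0$ such that $P_{\mathcal A}(f,n)>P_{SA}(f,n)$ for all $n>n_0$. It is infinite if there is no such number.

## 3 Review of Earlier Bounds

Let $R$ be the fraction of points from which a path with non-increasing values leads to a global minimum.

**Lemma 1** ([6]; see [7], Lemma 1) If $R<1$, then $P_{SA}(f,n)<1$ for all $n$.

Hart [7] shows that if $R<1$ and $T_j\to0$, then $n_0$ is finite for every *Markovian search algorithm*. This is an algorithm that samples along a finite homogeneous Markov chain in which an optimum is accessible from every state.

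We also use two standard facts about reversible chains. They follow from the commute time identity and from the description of hitting probabilities as voltages.

**Lemma 2** ([10], Chapters 9 and 10) Let a connected graph on a finite set $U$ have vertex weights $w(x)\in(0,1]$ and edge conductances $c(x,x')\in[p,1]$, where $p>0$. Consider a Markov chain that moves from $x$ to each neighbor $x'$ with probability $c(x,x')/(Lw(x))$ and otherwise stays at $x$.

1. Every expected hitting time is at most $L|U|^2/p$.
2. Suppose that the graph is a tree, and let $r(\cdot,\cdot)$ be the sum of $1/c$ along the path between two vertices. Starting from $x$, the chain reaches $x_1$ before $x_2$ with probability at most $r(x,x_2)/r(x_1,x_2)$.

## 4 Analysis of Simulated Annealing

We lead SA into a branching system of narrow paths, in which the heights of small barriers decide which branch it takes. Paths in the cube with a slope leading to their entrance go back to Horn, Goldberg and Deb [8]. Barriers on such paths are used in [11], and graphs tuned to particular temperatures are used in [1]. Here the ranking must be independent of the destination, and the destinations must cover almost the whole cube.

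### 4.1 An Embedding Lemma

We identify a bit string with the set of positions of its ones.

**Lemma 3** Let $G$ be a connected graph with at least one edge and maximum degree at most three, with vertex labels $\eta(v)\in\{0,1\}^k$. Suppose that each label occurs at most $M$ times and that labels of adjacent vertices differ in at most one bit. Let $2^b\ge M(k+1)^2$. Then there are sets $A_v\subseteq\{1,\ldots,40b\}$ of size $2b$ with the following properties.

1. If $u\ne v$ have labels within distance two, then $|A_u\setminus A_v|\ge2$.
2. A subdivision of $G$ is an induced subgraph of $\{0,1\}^{k+40b}$, with $v$ placed at $(\eta(v),A_v)$. An edge has length $4b$ if its end labels agree, and $4b+1$ otherwise. Its interior points have more than $2b$ ones in the second component.

**Proof.** Greedily color the vertices with ten colors so that vertices within distance two in $G$ have different colors. Greedily assign names in $\{0,1\}^b$ so that vertices whose labels are within distance two have different names. Split the $40b$ positions into ten registers, one for each color. If $v$ has name $a$, let $A_v$ be the string $a\bar aa\bar a$ written in the register of its color. This gives property 1.

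For an edge $uv$ and an initial segment $P$ of $A_v$, put $[u,v,P]=(\eta(u),A_u\cup P)$. The path for $uv$ runs through the points $[u,v,P]$ with $P$ growing, and then through the points $[v,u,P]$ with $P\subseteq A_u$ shrinking. No coordinate changes twice, so this path is induced.

Suppose that $[u,v,P]$ and $[u',v',P']$ are equal or adjacent. Then $|A_{u'}\setminus(A_u\cup A_v)|\le1$, and $A_{u'}$ meets at most one of $A_u$ and $A_v$. The label of $u'$ is within distance two of those of $u$ and $v$, so property 1 gives $u'\in\{u,v\}$. By symmetry, $u\in\{u',v'\}$.

Hence either the two edges coincide, or $u=u'$ and $v\ne v'$. In the latter case $A_u,A_v,A_{v'}$ are disjoint, so $|P|+|P'|\le1$. One of the two points is then the image of $u$, which lies on both paths. Thus there are no unwanted intersections or adjacencies. ■

### 4.2 The Landscape

From now on in this section $L$ is sufficiently large. Put
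$$b=\lceil13\log L\rceil,\quad\kappa=\lceil10\log L\rceil,\quad k=L-40b-\kappa,\quad\omega=\lceil\sqrt{L\ln L}\rceil,\quad t=L^{1100}.$$
A point of $S$ is a triple $(y,A,\varphi)$, consisting of $k$ *data* bits, $40b$ register bits and $\kappa$ *flag* bits. We treat two choices of parameters together.

- **Case I** (any schedule): $q=2$, $\rho=L^2$, and $s=\sigma=1$.
- **Case II** (a coarse schedule): with $\nu=\lfloor\frac14\log\log L\rfloor$,
$$q=4^\nu,\qquad\rho=2^{\lceil\sqrt{\log L}\rceil},\qquad s=\lceil(\log L)/\nu\rceil,\qquad\sigma=(\nu-1)s.$$

In Case II both $\rho^{2q}$ and $q^s$ are at most $L^{2+o(1)}$.

Cut the data positions into $\beta=\lceil k/\sigma\rceil$ blocks of at most $\sigma$ bits. For each block, represent its possible contents $a$ by words $e(a)\in\{0,\ldots,q-1\}^s$ at pairwise distance greater than $s/2$. This is trivial in Case I. In Case II the greedy Gilbert–Varshamov argument gives at least $q^s/(2^sq^{s/2})=2^\sigma$ such words. Every word is *decoded* to an $a$ for which $e(a)$ is nearest, with ties broken in a fixed way.

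**The graph $G$.** A *reader* contains a path of $q$ vertices numbered $0,\ldots,q-1$. Vertex $0$ is its entrance. Attached to vertex $j$ is a branch, which is a path of $\rho^{q-j}$ *raised* vertices followed by $\rho^{q+j}$ ordinary vertices. In branch $q-1$ the raised vertices are omitted. Exit edge $j$ leaves the last vertex of branch $j$.

There is a *module* $(i,y)$ for every $0\le i<\beta$ and every $y\in\{0,1\}^k$ that is zero outside the first $i$ blocks. It has two parts.

- The first part is a complete $q$-ary tree of readers with $s$ layers, all labeled $y$. Exit edge $j$ of a reader leads to the entrance of its $j$th child. The exit edges of the last layer are thereby indexed by words in $\{0,\ldots,q-1\}^s$.
- The second part has a path, called a *collector*, for each content $a$ of block $i+1$. This path begins with one vertex labeled $y$ for each word decoded to $a$, and that vertex receives the corresponding exit edge. It continues with vertices whose labels change one bit at a time to $y'$, the string $y$ with $a$ written into block $i+1$. Its last vertex is joined to the first entrance of module $(i+1,y')$ or, if $i+1=\beta$, to a *terminal* vertex labeled $y'$.

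Finally, $G$ contains a *delay path* labeled $0^k$, made of $d=\lceil L^{3/4}\rceil$ segments of $\ell$ vertices each. Its first vertex is the *root*. Its last vertex is joined to the first entrance of module $(0,0^k)$. Put $\mu=2Lb\ell(4b\ell+1)$.

In Case I take $\ell=1$. In Case II let $J=(\log L)^{O(1)}$ be the number of stages met by the first $2L^{21}$ steps. Choose an interval $I\subseteq(L^{21},2L^{21}]$ of at least $L^{21}/J$ step numbers within one stage, and let $T^*$ be its temperature. Take the least $\ell$ for which $d\mu$ is at least the midpoint of $I$. Then $L\le\ell\le L^{10}$, and $d\mu$ exceeds that midpoint by $O(L^{20})$.

All degrees in $G$ are at most three. A module has at most $L^7$ vertices, and a given label occurs in at most one module for each $i$. So Lemma 3 applies with $M=L^{11}$. We place the resulting subdivision of $G$ in $S$ with flag $1^\kappa$.

**The pools.** Choose $r$ with $2^r-1\le k\le2(2^r-1)$. Let $\mathcal C\subseteq\{0,1\}^k$ be the kernel of a binary $r\times k$ matrix whose columns are the nonzero vectors, each occurring once or twice. This variant of the Hamming code has density at most $2/k$. No two codewords are adjacent, and every other string has one or two neighbors in $\mathcal C$.

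Let $y\in\mathcal C$ with $|y|\ge L/2-\omega$, and let $(y,A,1^\kappa)$ be the terminal labeled $y$. The *pool* of $y$ consists of this terminal, the point $(y,A,1^{\kappa-1}0)$, and all points $(y,A',\varphi)$ with $|\varphi|\le\kappa-2$. Each pool is connected, and different pools are not adjacent. The flags show that a pool is attached to the subdivision only through its terminal.

**The ramp.** The *ramp* is a shortest path from $0^L$ to the root that sets the flag bits first. The root itself is excluded. Ramp points have data $0^k$, so they are not adjacent to pools. Their register sets are proper subsets of $A_{\rm root}$. By Lemma 3, the root is therefore the only point of the subdivision adjacent to the ramp.

**The funnel.** All remaining points form the *funnel*. Partition the weights $0,\ldots,L$ into intervals as follows. Each weight that is at most $L/\log L$, or within $\omega+2$ of $L/2$, is an interval by itself. The two remaining ranges are cut into intervals of length $h=\lceil\sqrt{\log L}\rceil$, with at most one shorter interval in each. There are $O(L/h)$ intervals.

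**The ranking.** We arrange $S$ in *terraces*. From top to bottom these are:

1. the funnel points, one terrace per weight interval, with larger weights higher;
2. the ramp points, one terrace each, in order;
3. the delay segments, one terrace each, in order;
4. for $i=0,\ldots,\beta-1$ in turn, one terrace for each of the $s$ layers in order and then one for the collectors, each terrace being shared by all modules $(i,\cdot)$;
5. one terrace for all terminals and pools.

The interior points of a subdivided edge belong to the higher of the terraces of its ends. They are raised if either end is raised. Number the terraces $1,2,\ldots$ from the bottom, and let $\tau(x)$ be the number of the terrace of $x$. Our ranking is the one induced by
$$g(x)=\tau(x)+\tfrac12\cdot\mathbf 1[x\text{ is raised}].$$
The number of its values is $O(L/h+d+\beta s)$. This is $O(L)$ in Case I and $O(L/\log\log L)$ in Case II.

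**The functions.** Let $Z$ be the set of points $(y,A,\varphi)$ with $|y|\ge L/2-\omega+1$ and $|\varphi|\le\kappa-2$. Hoeffding's inequality gives $|Z|\ge(1-1/L)|S|$. For $z\in Z$, choose $y^*\in\mathcal C$ within distance one of the data of $z$. Then $z$ lies in or next to the pool of $y^*$.

Encode each block of $y^*$ by $e$. The word for block $i+1$ assigns one symbol to each of the $s$ layers of the modules $(i,\cdot)$. Let $W=2T_1\ln(Lt)$, and let $T'$ be the temperature at step $t$. According to its symbol $j$, a layer receives a barrier height $\Delta$ and a probability $p$:

| symbol | $\Delta$ | $p$ |
|---|---|---|
| $j=0$ | $T'/(Lt)$ | $1$ |
| $j=1$, Case I | $W/2$ | $0$ |
| $j\ge1$, Case II | $2jT^*\ln\rho$ | $\rho^{-2j}$ |

Let $\tilde f_z(x)=W\tau(x)$, plus the barrier height of the layer of $x$ if $x$ is raised. Since $0<\Delta\le W/2$, the function $\tilde f_z$ induces the same ranking as $g$. Define $f_z(z)=0$, and $f_z=\tilde f_z$ elsewhere.

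### 4.3 The Run of Simulated Annealing

We first analyze an *ideal chain*, which starts and proposes moves as SA does. It rejects moves to higher terraces. It accepts a move from an ordinary point to a raised point of the same terrace with the probability $p$ of that layer. It accepts all other moves.

**Lemma 4** With probability $1-O(\omega/L)$, the ideal chain reaches the root within $2L^3$ steps, having visited only the funnel and the ramp.

**Proof.** Let $Y$ be the walk that treats every point of $S$ as a funnel point, so that it rejects exactly the moves into a higher weight interval. The ideal chain agrees with $Y$ until a point outside the funnel is sampled, and it then moves to that point.

With probability at least $1-L^{-2}$ the initial weight is at most $L/2+\omega$. Assume this. Then $Y$ never samples a point of weight above $2L/3$. We bound three events.

*The walk is slow.* A singleton interval other than $\{0\}$ is left in expected time at most $L$. Any other interval is left within $h$ steps with probability at least $(\log L)^{-h}\ge1/L$, and hence in expected time at most $hL$. Thus $Y$ reaches $0^L$ in expected time $O(L^2)$. It fails to do so within $L^3$ steps with probability $O(1/L)$.

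*A point with flag $1^\kappa$ is sampled.* The distribution of each sample is invariant under permutations of the coordinates. Its flag is therefore $1^\kappa$ with probability at most $(2/3)^\kappa\le L^{-5}$. The total over $L^3$ steps is $O(L^{-2})$.

*A pool point is sampled.* This can happen only at the start or while the current weight is at least $L/2-\omega-1$. In this range no step increases the weight, and each step decreases it with probability at least $1/3$. So $Y$ spends $O(\omega)$ expected steps there and never returns. The initial data lie in $\mathcal C$ with probability $O(1/L)$. From data outside $\mathcal C$, a step samples data in $\mathcal C$ with probability at most $2/L$. The total is $O(\omega/L)$.

Outside these events, the first point sampled outside the funnel is on the ramp, and it is sampled within $L^3$ steps. The chain then reaches the root in expected time $O(L\log L)$. Markov's inequality completes the proof. ■

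**Lemma 5** From the entrance of a reader whose layer has symbol $j$, the ideal chain leaves through exit $j$ with probability at least $1-16/\rho$.

**Proof.** If $p=0$, only that exit is accessible. Otherwise $p=\rho^{-2j}$. Until it leaves the reader, the chain has the form in Lemma 2. Raised points have weight $p$, edges meeting them have conductance $p$, and all other weights and conductances are one. In units of $4b$, branch $i$ together with its exit edge has resistance
$$r_i=\rho^{q+i}+(\rho^{q-i}+1)\rho^{2j}\quad(i<q-1),\qquad r_{q-1}=\rho^{2q-1}+1.$$
Thus $q+r_j\le4\rho^{q+j}$, while $r_i\ge\rho^{q+j+|i-j|}$ for $i\ne j$. By Lemma 2, exit $i$ is reached before exit $j$ with probability at most $4\rho^{-|i-j|}$. The sum over $i\ne j$ is at most $16/\rho$. ■

**Theorem 1** There is an absolute constant $C\ge1$ such that the following holds for every schedule and all sufficiently large $L$, with $\delta=C\sqrt{(\log L)/L}$ and $t=L^{1100}$. There are a function $g$, a set $Z\subseteq S$ with $|Z|\ge(1-1/L)|S|$, and functions $f_z$, $z\in Z$, such that:

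1. $z$ is the unique minimum of $f_z$, and $R<1$;
2. $f_z$ and $g$ induce the same ranking on $S\setminus\{z\}$;
3. $f_z$ takes $O(L)$ values, and only $O(L/\log\log L)$ if the schedule is coarse;
4. $P_{SA}(f_z,t)\ge1-\delta$.

**Proof.** No non-increasing path leaves a pool whose codeword is at distance at least two from the data of $z$, so $R<1$. The other claims in parts 1–3 hold by construction. For part 4, we follow the ideal chain from its arrival at the root in Lemma 4.

*The delay path.* Crossing a segment means walking from $0$ to $N=4b\ell$ on a path, with probability $1/L$ for each available direction. The mean time is $LN(N+1)/2=\mu$. The mean from any other starting point is smaller, so the second moment is at most $2\mu^2$. The $d$ crossing times are independent, so their sum has mean $d\mu$ and variance at most $d\mu^2$.

In Case II, Chebyshev's inequality puts this sum within $|I|/4$ of $d\mu$, except with probability $O(J^2/d)=o(L^{-1/2})$. In Case I the sum is at most $L^3$, except with probability $O(1/L)$.

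*The choice of terminal.* The collector entered in a module agrees with $y^*$ unless more than $s/4$ of the readers visited there take a wrong exit. By Lemma 5 and the strong Markov property, this has probability at most $16/L^2$ in Case I. In Case II it has probability at most $2^s(16/\rho)^{s/4}\le L^{-2}$. Hence the chain reaches the terminal labeled $y^*$ with probability $1-O(1/L)$.

*The time in the modules.* Each subdivided reader or collector has at most $L^7$ points, including its exits. Every nonzero $p$ is at least $L^{-3}$, and if $p=0$ we restrict to the accessible points. By Lemma 2, each reader or collector is left in expected time at most $L^{18}$. The chain visits $\beta(s+1)\le2L$ of them, so with probability $1-O(1/L)$ it passes all modules within $L^{20}$ steps.

In Case II we have $L^{20}=o(|I|)$. On the events above, every step taken from a reader therefore has its number in $I$.

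*The pool.* The pool of $y^*$ together with $z$ is a connected set of at most $2^{40b+\kappa}+1\le L^{531}$ points. By Lemma 2, the chain samples $z$ in expected time at most $L^{1063}$.

Altogether, with probability $1-O(\omega/L)$ the ideal chain samples $z$ within $t-1$ steps and, in Case II, takes all its steps from readers during $I$.

Now couple this chain with SA on $\tilde f_z$. A move to a higher terrace raises the value by at least $W/2$, so SA accepts it with probability at most $1/(Lt)$. By the table, the remaining acceptance probabilities also agree to within $1/(Lt)$, except for steps taken from readers outside $I$ in Case II. The coupling therefore loses at most $1/L$ in probability. Finally, SA behaves identically on $\tilde f_z$ and $f_z$ until it samples $z$. ■

## 5 Analysis of Evolutionary Algorithms

### 5.1 The Overtaking Time

We combine Theorem 1 with the counting argument for needle functions of Droste, Jansen and Wegener [5].

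**Theorem 2** Fix a schedule, let $L$ be sufficiently large, and take $t$, $\delta$ and $f_z$ from Theorem 1. For every comparison-based algorithm $\mathcal A$ there is a $z\in Z$ such that
$$P_{\mathcal A}(f_z,n)<P_{SA}(f_z,n)\qquad\text{for all }t\le n\le(1-3\delta)|S|.$$
Consequently, with $\mathcal A$ ranging over comparison-based algorithms,
$$\inf_{\mathcal A}\ \sup_{f:\,R<1}n_0(\mathcal A,f)=(1-o(1))|S|.$$

**Proof.** With the same random choices, $\mathcal A$ generates the same samples on $f_z$ and on $g$, up to and including its first sample of $z$. Among its first $n$ samples on $g$ there are at most $n$ points of $Z$. Therefore
$$\frac1{|Z|}\sum_{z\in Z}P_{\mathcal A}(f_z,n)\le\frac n{|Z|}.\tag{1}$$
Take $n_1=\lfloor(1-2\delta)|Z|\rfloor\ge(1-3\delta)|S|$. For some $z$,
$$P_{\mathcal A}(f_z,n_1)\le1-2\delta<1-\delta\le P_{SA}(f_z,t).$$
Both probabilities are non-decreasing in $n$, which proves the lower bound.

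Cyclic enumeration of $S$ is comparison-based, and it is also a Markovian search algorithm. It succeeds with certainty after $|S|$ evaluations. By Lemma 1, its overtaking time is at most $|S|$ whenever $R<1$. ■

The first conclusion of Theorem 2 also holds for a genetic algorithm that selects with probabilities proportional to $1/f$, once a large constant is added to every $f_z$. Adding a constant does not affect SA. As the constant grows, the selection rule tends to uniform selection, which is comparison-based, so the strict inequality at the finite horizon $n_1$ persists.

### 5.2 Functions with Few Values

A comparison-based algorithm can try to guess the gaps between consecutive values and then imitate SA. Guessing $K$ gaps to precision $1/t$ costs a factor $t^{\Theta(K)}$, which for polynomial $t$ is $|S|^{o(1)}$ only when $K=o(L/\log L)$. We do better by showing that a smoothed probability of success is analytic in the guess, so it cannot be concentrated on a very small set of guesses. The tool is a standard inequality of Nikolskii type, whose proof we include.

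Let $\pi$ be the product of $K$ arcsine distributions on $[-1,1]$.

**Lemma 6** Let $F$ be holomorphic near the polydisc $\{\xi\in\mathbf C^K:\|\xi\|_\infty\le2\}$, with $|F|\le B$ on that polydisc and $F\ge0$ on $[-1,1]^K$. For every integer $d\ge0$ and every $\xi\in[-1,1]^K$,
$$F(\xi)\le D\left(\int F\,d\pi+2B2^{-d}\right),\qquad D=2^K\binom{K+d}K.$$

**Proof.** Let $Q$ be the Taylor polynomial of $F$ at zero of total degree $d$. Cauchy's estimates for $\zeta\mapsto F(\zeta\xi)$ give $|F-Q|\le B2^{-d}$ on $[-1,1]^K$.

The products of normalized Chebyshev polynomials of total degree at most $d$ are orthonormal for $\pi$. There are $\binom{K+d}K$ of them, and each is bounded by $2^{K/2}$. Expanding $Q$ in this basis gives $|Q(\xi)|\le D\int|Q|\,d\pi$. The two estimates together prove the claim. ■

**Theorem 3** Let $t\ge4$ and $K\ge1$ be integers, and suppose that the first $t$ steps of the schedule meet $J$ stages. There is a comparison-based algorithm, depending only on $L$, $K$, $t$ and the schedule, with the following property. If $f$ takes at most $K+1$ values and $P_{SA}(f,t)\ge1/2$, then the expected number of evaluations until it finds a minimum of $f$ is at most
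$$t^{O(J)}\left(J\log t+\frac LK\right)^{O(K)},$$
with absolute implied constants.

**Proof.** List the values as $v_0<\cdots<v_K$, adding unused values at the top if necessary. Put $\Delta_i=v_i-v_{i-1}$, and define the *level* $\lambda(x)$ by $f(x)=v_{\lambda(x)}$. Let $S^*$ be the set of minima. Until Step 6 we let the algorithm observe levels.

*Step 1: truncating the gaps.* Put $H=\ln(4t)$ and
$$E_j(a)=\sum_{i\le a}\min\{\Delta_i/T_j,H\}.$$
Modify SA so that in stage $j$ it accepts a move from level $a$ to level $a'>a$ with probability $e^{E_j(a)-E_j(a')}$. This changes an acceptance probability only when both versions are at most $e^{-H}$. So the modified chain visits $S^*$ within $t-1$ steps with probability at least $1/4$. For some $n<t$, it is therefore in $S^*$ after exactly $n$ steps with probability at least $1/(4t)$.

*Step 2: parameters.* Let the *class* $\gamma(i)\in\{0,\ldots,J\}$ be the number of stages $j\le J$ with $\Delta_i\le HT_j$. Put $\theta_i^*=0$ if $\gamma(i)=0$, and otherwise
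$$\theta_i^*=\sum_{i'\le i,\ \gamma(i')=\gamma(i)}\Delta_{i'}/T_{\gamma(i)}.$$
Let $\iota(a,c)$ be the largest $i\le a$ of class $c$. For $\theta\in\mathbf C^K$ define
$$E_j^\theta(a)=H\cdot|\{i\le a:\gamma(i)<j\}|+\sum_{c=j}^J\frac{T_c}{T_j}\,\theta_{\iota(a,c)},$$
omitting terms for which $\iota(a,c)$ does not exist. Then $E_j^{\theta^*}=E_j$ and
$$|E_j^\theta(a)-E_j(a)|\le J\|\theta-\theta^*\|_\infty.\tag{2}$$

Let $\epsilon=1/(6J)$, and obtain $\theta^0$ by rounding each coordinate of $\theta^*$ down to a multiple of $\epsilon$. Call $(\gamma,\theta^0)$ the *cell* of the gap vector. Within a class, the coordinates of $\theta^*$ increase from zero in increments of at most $H$. The number of cells arising from all positive gap vectors is therefore at most
$$\Gamma=\big((J+1)(6JH+2)\big)^K.$$

*Step 3: one trial.* Choose one of these cells uniformly, draw $\xi$ from $\pi$, and put $\theta=\theta^0+\epsilon\xi$. Let $w_j(x)=\exp(-E_j^\theta(\lambda(x)))$. For neighbors $x,x'$, let $c_j(x,x')$ be the value of $w_j$ at an endpoint of maximum level.

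Start at a uniform point. For $j=1,\ldots,J$, perform a number of steps that is independent and geometric on $\{0,1,\ldots\}$ with mean $2t$. Each step proposes a random neighbor $x'$ of the current point $x$ and accepts it with probability $c_j(x,x')/(2w_j(x))$. Applying (2) to any gap vector in the chosen cell shows that this number is at most $e^{2/3}/2<1$.

Define
$$(\mathcal L_ju)(x)=\frac1L\sum_{x'\sim x}\frac{c_j(x,x')}{w_j(x)}\big(u(x)-u(x')\big).$$
One step has transition matrix $\mathrm{Id}-\mathcal L_j/2$. Summing the geometric series, stage $j$ has transition matrix $(\mathrm{Id}+t\mathcal L_j)^{-1}$.

Suppose from now on that the cell is that of $f$. The trial then ends in $S^*$ with probability
$$F(\xi)=\frac1{|S|}\sum_x\big[(\mathrm{Id}+t\mathcal L_1)^{-1}\cdots(\mathrm{Id}+t\mathcal L_J)^{-1}\mathbf 1_{S^*}\big](x).$$
At the point $\xi^*\in[0,1]^K$ where $\theta=\theta^*$, the matrix $\mathrm{Id}-\mathcal L_j$ describes one step of the chain in Step 1. Moreover,
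$$(\mathrm{Id}+t\mathcal L_j)^{-1}=\frac1{t+1}\sum_{i\ge0}\Big(\frac t{t+1}\Big)^i(\mathrm{Id}-\mathcal L_j)^i.$$
All terms are nonnegative. Keeping only the product that describes the first $n$ steps of the schedule gives
$$F(\xi^*)\ge\phi:=\frac1{4e(t+1)^{J+1}}.\tag{3}$$

*Step 4: complex parameters.* We use the usual coercivity estimate of Lax and Milgram. Let $\xi\in\mathbf C^K$ with $\|\xi\|_\infty\le2$. By (2), $|E_j^\theta-E_j|\le1/2$. Since $E_j$ is real and lies in $[0,KH]$,
$$\operatorname{Re}w_j\ge|w_j|/2,\qquad\operatorname{Re}c_j\ge0,\qquad\max|w_j|/\min|w_j|\le e^{KH+1}.$$
Suppose that $u+t\mathcal L_ju=v$. Multiplying by $w_j\bar u$ and summing gives
$$\sum_xw_j(x)|u(x)|^2+\frac tL\sum_{\text{edges }xx'}c_j(x,x')|u(x)-u(x')|^2=\sum_xw_j(x)v(x)\overline{u(x)}.$$
Take real parts and apply the Cauchy–Schwarz inequality. This gives $\|u\|\le2\|v\|$ in the norm $\|u\|^2=\sum_x|w_j(x)||u(x)|^2$.

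Hence $\mathrm{Id}+t\mathcal L_j$ is invertible, and its inverse has norm at most $2(|S|e^{KH+1})^{1/2}$ with respect to the maximum norm. So $F$ satisfies the hypotheses of Lemma 6 with
$$B=(4|S|e^{KH+1})^{J/2}.$$

*Step 5: averaging.* The binomial theorem gives $\binom{K+d}K\le3^K(3/2)^d$, so $D2^{-d}\le6^K(3/4)^d$. We can therefore choose $d=O(J(L+KH))$ with $2DB2^{-d}\le\phi/2$. By Lemma 6 and (3),
$$\int F\,d\pi\ge\frac\phi{2D},\qquad D\le\big(2e(1+d/K)\big)^K.$$
Including the choice of the cell, a trial succeeds with probability at least $\phi/(2D\Gamma)$.

*Step 6: obtaining levels from comparisons.* At the start of a trial, independently choose a uniformly random binary search tree on the keys $0,\ldots,K$. There are at most $4^{K+1}$ such trees. Each node can store one point, and all nodes are initially empty.

Send each evaluated point down from the root by comparing it with the stored points. Stop at a tie, or at an empty node, where the point is then stored. Use the key of that node as the level of the point. Abandon the trial if a point falls off the tree.

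Fix all other random choices, and consider the trial that uses the true levels. Insert the levels into an empty search tree in their order of first appearance in that trial, followed by the unseen levels. If we have guessed the resulting tree, every level is assigned correctly. Thus the use of comparisons costs at most a factor $4^{K+1}$ in the probability of success.

The algorithm repeats independent trials, each of expected cost at most $1+2Jt$. By Wald's identity, its expected cost is at most $(1+2Jt)\,4^{K+1}\cdot2D\Gamma/\phi$, which has the stated form. ■

**Corollary 1** Fix a coarse schedule, a polynomial budget $t$, and $K=o(L/\log\log L)$. One comparison-based algorithm solves, in $|S|^{o(1)}$ expected evaluations, every function with at most $K+1$ values and $P_{SA}(f,t)\ge1/2$. In particular, the number of values in Theorem 1 is of optimal order for every coarse schedule.

**Proof.** The logarithm of the bound in Theorem 3 is
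$$(\log L)^{O(1)}+O\big(K\log\log L+K\log(1+L/K)\big)=o(L).$$
In contrast, for any family as in Theorem 1, inequality (1) forces an expected cost of at least $|Z|/2$ on some $f_z$. ■

## 6 Discussion

Theorem 2 shows that no choice of operators, encoding or population size gives a comparison-based EA a worst-case overtaking time appreciably below $|S|$. Some restriction on the use of values is needed for such a lower bound, because an algorithm that reads values can run SA itself. Accepting near-optimal solutions does not help, since $f_z(z)$ can be lowered by any amount without affecting the proofs.

The examples are artificial and depend on the schedule. The exponent in $t=L^{1100}$ is very large, and we have not tried to reduce it. Most of it is spent searching the pool, which is the step that raises the lower bound from $|S|/L^{O(1)}$ to $(1-o(1))|S|$. The results limit what a general theorem can say. They do not predict performance on typical problems.

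Corollary 1 bounds the expected time to find an optimum. It does not bound $n_0$, because SA may keep a small lead when both failure probabilities are tiny. It is also restricted to coarse schedules. For schedules that change the temperature at every step, Theorem 1 shows that $O(L)$ values suffice, but we do not know the least possible number.
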